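# The Interior Hypothesis for Convexlike Quadratic Constraints on Hilbert Spaces: A Dichotomy for Reflexive Constraint Spaces

Claude

*Autonomous unpublished manuscript*

Huang proved that three generalized constraint qualifications are equivalent for a nearly convexlike system, assuming that the range of its second constraint is convex with nonempty interior and that the joint upper image has nonempty interior. We decide when the last assumption can be removed for continuous quadratic data on Hilbert spaces. If the second constraint takes values in a reflexive space $W$, it can be removed for all such data if and only if $W$ contains no isomorphic copy of $\ell^2$. The same condition decides the Kuhn–Tucker rule for such problems with convex joint range and a surjective equality constraint. The main construction is a continuous quadratic map, on a necessarily nonseparable Hilbert space, whose range is exactly the graph of a discontinuous linear functional on $\ell^2$.

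*Key Words:* generalized constraint qualifications; nearly convexlike maps; quadratic maps; open mapping theorem; optimality conditions.

## 1. INTRODUCTION

Multiplier rules for convexlike problems are obtained by separation in the image space. When there are infinitely many equality constraints, the ordering cone does not supply the interior point that separation needs, and such a point is usually assumed to exist. Illés and Kassay [2] proceeded in this way for single-valued maps. For set-valued constraints $J=(G,H)$, Huang [1] proved the equivalence of three constraint qualifications under two interior assumptions, one on the range of $H$ and one on the upper image of $J$. The first is a solvability condition. The second is harder to check, and one may ask whether it is needed.

For maps between Banach spaces with closed convex epigraph it is not needed, by the theorem of Robinson [3] and Ursescu [4]. The classical convexlike maps that are not convex are quadratic. Dines [5] proved that two quadratic forms have a convex joint range. Contino, Fongi, and Muro [6] studied such convexity theorems in Hilbert spaces, and Bednarczuk and Bruccola [7] derived Kuhn–Tucker conditions there from convexity of the image. These results concern finitely many constraints.

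With infinitely many constraints the question is one of openness. Cohen [8] and Horowitz [9] found bilinear surjections that are not open at the origin. Guerra, Koch, and Lindberg [10] obtained openness under weak* continuity and a generalized translation invariance. Christensen [11] and Loy [12] used analytic sets to prove substitutes for the open mapping theorem for products in separable spaces, and Dixon [13] gave counterexamples in nonseparable Banach algebras. Dixon's examples are the closest predecessors of ours that we know. Our problem calls for a map from a Hilbert space into a prescribed, possibly separable, space, whose range is itself convex.

In this paper we settle the question for continuous quadratic data on Hilbert spaces when $H$ has values in a reflexive space $W$. Section 2 collects the definitions and known facts. In Section 3, we prove an open mapping theorem modulo a finite-dimensional subspace when $W$ contains no copy of $\ell^2$, and deduce that the second interior assumption is then automatic. In Section 4, for every separable or reflexive Banach space $W$ containing $\ell^2$, we construct a quadratic map onto the graph of a discontinuous linear functional on $W$. In Section 5, we derive the optimality conditions and the characterization (Theorem 5.2). Among the spaces $\ell^p$, $1<p<\infty$, the assumption is needed exactly for $p=2$.

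## 2. NOTATIONS AND PRELIMINARIES

All spaces are real. Let $X,W$ be Banach spaces and $Y,Z$ normed spaces. Let $Y_+,Z_+,W_+$ be pointed convex cones containing $0$, with dual cones $Y_+^*,Z_+^*,W_+^*$. The cones $Y_+$ and $Z_+$ have nonempty interior, while $W_+=\{0\}$ is allowed. Let $F,G,H$ be maps on $X$ whose values are nonempty subsets of $Y,Z,W$. Put $U_+=Z_+\times W_+$ and $J=(G,H)$. We write $\mathfrak c$ for the cardinality of $\mathbb R$, and say that $W$ *contains* $\ell^2$ if it has a subspace isomorphic to $\ell^2$.

DEFINITION 2.1. (a) $J$ is *nearly $U_+$-convexlike* if, for some $\lambda\in(0,1)$,
$$\lambda J(X)+(1-\lambda)J(X)\subset J(X)+U_+.$$
This holds whenever $J(X)$ is convex.

(b) A single-valued map $H$ is *quadratic* if $H(x)=H(0)+Lx+B(x,x)$, where $L$ is bounded linear and $B$ is bounded, symmetric and bilinear. Thus quadratic maps are continuous. It is *homogeneous* if $H(0)=0$ and $L=0$.

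(c) A single-valued map is *open at $0$* if it sends neighborhoods of $0$ onto neighborhoods of its value at $0$.

We consider the problem
$$\text{(P)}\qquad \min F(x)\quad\text{s.t.}\quad G(x)\cap -Z_+\ne\emptyset,\quad H(x)\cap -W_+\neq\emptyset .$$
A point $(x_0,y_0,z_0,w_0)$ with $y_0\in F(x_0)$, $z_0\in G(x_0)\cap-Z_+$, $w_0\in H(x_0)\cap -W_+$ is a *weak minimizer* if $(y_0-F(x))\cap\operatorname{int}Y_+=\emptyset$ for all feasible $x$.

From now on $H$ is single-valued. The qualifications of [1] then read as follows.

$(Q_1)$ Some $x$ satisfies $G(x)\cap-\operatorname{int}Z_+\ne\emptyset$ and $H(x)\in-W_+$. Moreover, $\operatorname{int}H(X)\cap -W_+\neq\emptyset$.

$(Q_2)$ For each nonzero $z^*\in Z_+^*$ there are $x$ and $z\in G(x)$ with $\langle z,z^*\rangle<0$ and $H(x)\in -W_+$. For each nonzero $w^*\in W_+^*$ there is $x$ with $\langle H(x),w^*\rangle<0$.

$(Q_3)$ For each nonzero $(z^*,w^*)\in Z_+^*\times W_+^*$ there are $x$ and $z\in G(x)$ with $\langle z,z^*\rangle+\langle H(x),w^*\rangle<0$.

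The hypothesis under study is
$$\text{(I)}\qquad \operatorname{int}(J(X)+U_+)\neq\emptyset .$$

LEMMA 2.1 (see [1, Theorems 3.1 and 3.2]). *One always has $(Q_1)\Rightarrow(Q_2)\Rightarrow(Q_3)$. The three are equivalent if $J$ is nearly $U_+$-convexlike, $H(X)$ is convex with nonempty interior, and* (I) *holds.*

The next two lemmas are standard.

LEMMA 2.2 (cf. [2]). *Let $J$ be nearly $U_+$-convexlike and $C=J(X)+U_+$. For every $k$ there are $c_0,\dots,c_k>0$ with $c_0C+\dots+c_kC\subset C$. The set $\operatorname{cl}C$ is convex, and* (I) *implies $\operatorname{int}C=\operatorname{int}\operatorname{cl}C$.*

*Proof.* Iterating $\lambda C+(1-\lambda)C\subset C$ gives the $c_i$. It also gives $tC+(1-t)C\subset C$ for a dense set of $t\in[0,1]$, so $\operatorname{cl}C$ is convex. Let $O\subset C$ be an open ball and $u\in\operatorname{int}\operatorname{cl}C$. For a small such $t>0$, the open set $(u-tO)/(1-t)$ lies in $\operatorname{cl}C$ and hence meets $C$. Thus $u\in C$. ∎

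LEMMA 2.3. *Let $X$ be a Hilbert space, let $W$ not contain $\ell^2$, and let $S,S_1,\dots,S_k:X\to W$ be bounded operators.*

(a) *For each $\eta>0$, every infinite-dimensional subspace of $X$ contains a unit vector $y$ with $\|S_iy\|<\eta$ for all $i$.*

(b) *$S^*$ is not bounded below on any infinite-dimensional subspace of $W^*$.*

*Proof.* Each $S_i$ is strictly singular. Hence so is $(S_1,\dots,S_k):X\to W^k$, as a sum of strictly singular operators [14, Section 2.c]. This is (a). Since $\|S^*w^*\|^2\le\|SS^*w^*\|\,\|w^*\|$, if $S^*$ is bounded below on a subspace then $S$ is bounded below on the image of that subspace. This gives (b). ∎

We also use the following facts from [14]. A normalized basic sequence in a reflexive space is weakly null. A series in a reflexive space whose finite subsums are bounded converges. A weakly null sequence in a Hilbert space, with norms bounded away from $0$, has a subsequence equivalent to the unit vector basis of $\ell^2$.

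## 3. REDUNDANCY OF THE INTERIOR HYPOTHESIS

In Lemmas 3.1 and 3.2, $X$ is a Hilbert space, $W$ is an infinite-dimensional reflexive space not containing $\ell^2$, and $H:X\to W$ is quadratic with nonmeager range. In particular $\dim X=\infty$.

For $w^*\in W^*$ define a self-adjoint operator by $\langle A(w^*)x,y\rangle=\langle B(x,y),w^*\rangle$. Let $\kappa(w^*)$ be the maximum of its essential spectrum, that is,
$$\kappa(w^*)=\inf_{X'}\ \sup\{\langle A(w^*)y,y\rangle \mid y\in X',\ \|y\|=1\},$$
where $X'$ runs over the closed subspaces of finite codimension. The function $\kappa$ is sublinear.

We first bound $\kappa$ from below by a gliding hump argument. Lemma 3.2 and Theorem 3.1 then adapt the convexity of the joint essential numerical range [15] and the successive approximation method of S. Brown [16].

LEMMA 3.1. *There are a finite-dimensional $W_1\subset W$ and $c>0$ such that $\kappa(w^*)\ge c\|w^*\|$ for all $w^*\in W_1^\perp$.*

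*Proof.* For some $R$, the closure of $\{H(x)\mid\|x\|\le R\}$ contains a ball with some center $\bar w$ and radius $r>0$. If $w^*$ vanishes at $\bar w-H(0)$, then
$$r\|w^*\|\le R\|L^*w^*\|+\sup_{\|x\|\le R}\langle A(w^*)x,x\rangle. \tag{3.1}$$

Suppose the lemma is false. Choose inductively unit vectors $w_n^*$ with $\kappa(w_n^*)<2^{-n}$. We may require $w_n^*$ to vanish at $\bar w-H(0)$ and, for each $m<n$, on a fixed finite set that $\frac12$-norms $\operatorname{span}\{w_1^*,\dots,w_m^*\}$. Then $(w_n^*)$ is basic with constant at most $2$, hence weakly null. Let $\Gamma_m$ be the set of finite nonnegative combinations of the $w_n^*$ with $n>m$. A unit vector $u^*\in\Gamma_m$ has coefficients at most $4$, so $\kappa(u^*)\le 4\cdot2^{-m}$.

For every $m$ and every bounded operator $S$ from a Hilbert space into $W$, we have
$$\inf\{\|S^*u^*\|\mid u^*\in\Gamma_m,\ \|u^*\|=1\}=0. \tag{3.2}$$
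Otherwise a subsequence of $(S^*w_n^*)_{n>m}$ is equivalent to the basis of $\ell^2$. Along it, $\|\sum a_nw_n^*\|\le \text{const}\cdot\|a\|_2$ for $a\geq0$, and hence for all $a$ by splitting into positive and negative parts. So $S^*$ is bounded below on the span of these $w_n^*$, contrary to Lemma 2.3(b).

We now choose unit vectors $u_j^*\in\Gamma_0$ and finite-rank orthogonal projections $0=P_0\le P_1\le\cdots$ such that, with $A_j=A(u_j^*)$,
$$\|L^*u_j^*\|\le2^{-j},\qquad \|A_jP_{j-1}\|\le 2^{-j},\qquad A_j\le\|B\|P_j+2^{-j}I .$$
Given an orthonormal basis $f_1,\dots,f_k$ of $P_{j-1}X$, apply (3.2) to
$$S(x_0,\dots,x_k)=Lx_0+\sum_{i=1}^k B(f_i,x_i),$$
with $m$ so large that $\kappa(u_j^*)<2^{-j}$. This gives the first two inequalities. The third follows on adding to $P_{j-1}X$ the finite-dimensional spectral subspace of $A_j$ for $(2^{-j},\infty)$.

The operator $A_j$ differs from $(I-P_{j-1})A_j(I-P_{j-1})$ by at most $2\cdot 2^{-j}$ in norm. Therefore
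$$A_j\le\|B\|(P_j-P_{j-1})+3\cdot2^{-j}I .$$
By (3.1), every finite subsum of $\sum u_j^*$ has norm at most $(R+R^2(\|B\|+3))/r$. The series thus converges, which is impossible since $\|u_j^*\|=1$. ∎

Let $\Omega$ be the set of $v\in W$ such that, for every finite $\Phi\subset X$ and every $\eta>0$, some unit vector $y\perp\Phi$ satisfies
$$\|B(y,y)-v\|<\eta,\qquad \|Ly\|<\eta,\qquad \|B(f,y)\|<\eta\quad\forall f\in\Phi. \tag{3.3}$$

LEMMA 3.2. *$\Omega$ is convex and weakly compact, and $\sup_{v\in\Omega}\langle v,w^*\rangle\ge\kappa(w^*)$ for all $w^*$.*

*Proof.* Clearly $\Omega$ is bounded and closed. Given $v,v'\in\Omega$, choose $y$ for $(v,\Phi,\eta)$ and then $y'$ for $(v',\Phi\cup\{y\},\eta)$. The unit vector $\sqrt t\,y+\sqrt{1-t}\,y'$ satisfies (3.3) for $tv+(1-t)v'$ and $2\eta$. So $\Omega$ is convex, and it is weakly compact by reflexivity.

Let $t<\kappa(w^*)$. On some infinite-dimensional subspace, $\langle B(y,y),w^*\rangle\ge t\|y\|^2$. By Lemma 2.3(a), this subspace contains an orthonormal sequence with $\|B(y_i,y_n)\|\le4^{-n}$ for $i<n$. Passing to a subsequence, let $B(y_n,y_n)\to v$ weakly. Then $\langle v,w^*\rangle\geq t$, and it remains to show $v\in\Omega$.

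Given $\Phi$ and $\eta$, discard finitely many terms so that $\sum_{i\ne n}\|B(y_i,y_n)\|<\eta/2$. By Mazur's theorem there are disjoint finite sets $I_1,I_2,\dots$, each carrying convex weights $\lambda_n$, with
$$\Big\|\sum_{n\in I_k}\lambda_nB(y_n,y_n)-v\Big\|<\eta/2 .$$
The vectors $\sum_{n\in I_k}\sqrt{\lambda_n}\,y_n$ are orthonormal, and every unit vector $y$ in their span has $\|B(y,y)-v\|<\eta$. By Lemma 2.3(a), some such $y\perp\Phi$ satisfies the rest of (3.3). ∎

THEOREM 3.1. *Let $X$ be a Hilbert space, $W$ a reflexive space not containing $\ell^2$, and $H:X\to W$ a quadratic map with nonmeager range. Then there are a finite-dimensional $W_1\subset W$, with quotient map $\pi:W\to W/W_1$, and a constant $K$ with the following property. For all $x\in X$ and $w\in W/W_1$ there is $x'$ such that*
$$\pi H(x')=\pi H(x)+w,\qquad\|x'-x\|\le K\|w\|^{1/2}.$$

*Proof.* We may assume $\dim W=\infty$ and $w\neq0$. Take $W_1$ and $c$ from Lemma 3.1. By Lemma 3.2 and separation, $\pi\Omega$ contains the closed ball of radius $c$ about $0$.

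Put $x_0=x$ and $t_n=4^{-n}\|w\|$. Suppose that $w_n=\pi H(x)+w-\pi H(x_n)$ has norm at most $t_n$. Choose $v\in\Omega$ with $\pi v=cw_n/t_n$, take $y$ as in (3.3) with $\Phi=\{x_n\}$, and let $x_{n+1}=x_n+\sqrt{t_n/c}\;y$. Then
$$H(x_{n+1})-H(x_n)=\sqrt{t_n/c}\,\big(Ly+2B(x_n,y)\big)+(t_n/c)B(y,y),$$
so $\|w_{n+1}\|\le t_{n+1}$ if $\eta$ is small enough. The limit $x'=\lim x_n$ works with $K=2/\sqrt c$. ∎

Horowitz's example [9] shows that $W_1$ cannot be omitted. Near convexlikeness compensates for it.

LEMMA 3.3. *Let $H$ be quadratic with $\operatorname{int}H(X)\ne\emptyset$, and let $\pi H$ be open at $0$ for the quotient map by some finite-dimensional $W_1$. If $G$ has a locally bounded selection $g$ and $J$ is nearly $U_+$-convexlike, then* (I) *holds.*

*Proof.* The set $H(X)-H(0)$ spans $W$. So there is a finite-dimensional $X_1\subset X$ such that the finite-dimensional space $W_2=\operatorname{span}(H(X_1)-H(0))$ contains $W_1$. Since $H(x)-H(0)=H'(x/2)x$, there are $p_1,\dots,p_k\in X_1$ with $\sum_i H'(p_i)X_1=W_2$. Put $p_0=0$ and take $c_0,\dots,c_k$ from Lemma 2.2.

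The map $(x_1,\dots,x_k)\mapsto\sum_{i\ge1}c_i(H(x_i)-H(p_i))$ from $X_1^k$ to $W_2$ is a submersion at $(p_1,\dots,p_k)$. Its values therefore cover a neighborhood $O$ of $0$ in $W_2$ while each $x_i$ stays in a neighborhood of $p_i$ on which $g$ is bounded. For all small $w\in W$ there is a small $x_0$ such that $w-c_0(H(x_0)-H(0))$ lies in $W_1$, and by continuity in $O$.

Hence each point of some open ball $O'\subset W$ has the form $\sum_{i=0}^kc_iH(x_i)$ with $\sum_{i=0}^kc_ig(x_i)$ in a fixed bounded set $Z_0$. As $\operatorname{int}Z_+\ne\emptyset$, some open ball $O''\subset Z$ satisfies $O''-Z_0\subset Z_+$. Then $O''\times O'\subset J(X)+U_+$. ∎

THEOREM 3.2. *Let $J$ be nearly $U_+$-convexlike, let $G$ have a locally bounded selection, and let $\operatorname{int}H(X)\ne\emptyset$. Then* (I) *holds in each of the following cases:*

(a) *$X$ is a Hilbert space, $H$ is quadratic, and $W$ is reflexive and does not contain $\ell^2$;*

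(b) *$X$ is separable and $H$ is continuous.*

*Proof.* Part (a) follows from Theorem 3.1 and Lemma 3.3.

Part (b) is the classical argument of [11, 12]. Here $W$ is separable. Cover $X$ by countably many closed balls on which the selection is bounded. The image $\Sigma$ under $H$ of one of them is nonmeager. Being analytic, $\Sigma$ has the Baire property, so $\lambda\Sigma+(1-\lambda)\Sigma$ has an interior point by Pettis's theorem [17]. Conclude as in Lemma 3.3. ∎

## 4. QUADRATIC MAPS ONTO NONCLOSED SUBSPACES

Let $V$ be a separable Banach space with a closed subspace $V_0=V_1\oplus V_2$, where $V_1$ is closed and $V_2$ is isomorphic to $\ell^2$. Let $E_1$ be an arbitrary linear subspace of $V_1$. We shall construct a quadratic map whose range is a linear subspace meeting $V_1$ exactly in $E_1$.

Vectors of $V$ will be coded by branches of a tree. A quadratic map on a separable space produces each coded vector together with a rank-one matrix that identifies the branch. One more variable for each selected branch removes that matrix. The difficulty is to control the infinite sums that these variables also produce.

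A *node* is a finite sequence $\sigma=((h_k,j_k,i_k))_{k=1}^n$, $n\ge1$, of triples of positive integers with $h_1<\dots<h_n$ and $j_k\le h_k$. Its *length* is $|\sigma|=n$ and its *height* is $h(\sigma)=h_n\geq n$. Let $T$ be the countable set of nodes, ordered by extension. We write $\sigma\perp\tau$ for incomparable nodes.

A *branch* $s$ is an infinite sequence of the same kind. Its initial segments $s|n$ are said to lie *on* $s$, and $h_s(n)=h(s|n)$. A node is *off* a set of branches if it lies on none of them.

Identify $V_2$ with the space of symmetric Hilbert–Schmidt matrices on $T$, whose norm $\|\cdot\|_2$ is equivalent to the norm from $V$. Let $R_m:V_0\to V_2$ annihilate $V_1$ and replace by zero the entries $(\sigma,\tau)$ with $h(\sigma),h(\tau)<m$. Then $\|R_my\|_2\le K_0\|y\|$ with $K_0$ independent of $m$, and $R_my\to0$ for each $y\in V_0$. The kernels of the $R_m$ increase, and their union is dense in $V_0$.

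LEMMA 4.1. *There is a dense sequence $(d_j)$ in the unit ball of $V$, with $d_1=0$, such that for all $m$,*
$$\|R_my\|_2\le3K_0\|y-u\|,\qquad\forall y\in V_0,\ \forall u\in V_1+\operatorname{span}\{d_1,\dots,d_m\}.$$

*Proof.* Let $P:V\to V_0$ be a linear projection, not necessarily bounded. The subspace $\bigcup_m\ker (R_mP)$ is dense in $V$. Choose in it a dense sequence $(d_k')$ of the unit ball. Put $V^{(k)}=V_0+\operatorname{span}\{d_1',\dots,d_k'\}$. The restriction $P_k$ of $P$ to $V^{(k)}$ is bounded, since $V_0$ is closed and of finite codimension there.

Fix $k$ and $\eta>0$. As $V^{(k)}/V_0$ is finite-dimensional, the unit ball of $V^{(k)}$ has a finite subset $\Phi$ such that each point of this ball is $f+y+e$ with $f\in\Phi$, $y\in V_0$, $\|e\|<\eta$. Here $\|y\|\le 2+\eta$, so
$$\|R_mP_k\|\le\max_{f\in\Phi}\|R_mPf\|_2+K_0(2+\eta)+K_0\|P_k\|\eta .$$
Hence there are $1<m_1<m_2<\cdots$ such that, for $m\ge m_k$, we have $\|R_mP_k\|\le3K_0$ and $R_mPd'_j=0$ for $j\le k$.

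Let $d_{m_k}=d'_k$, and let all other $d_j$ be $0$. For $m_k\le m<m_{k+1}$ the assertion follows from $R_my=R_mP_k(y-u)$. For $m<m_1$ it is immediate. ∎

Fix also a dense sequence $(b_i)$ in the unit ball of $V_1$. For a node $\sigma$ of length $n$ and a branch $s$, with entries as above, put
$$v_\sigma=8^{-n}(d_{j_n}+b_{i_n}),\qquad x_s=\sum_{n\geq1}2^{-n}e_{s|n}\in\ell^2(T),\qquad w(s)=\sum_{n\geq1}32^{-n}(d_{j_n}+b_{i_n}).$$
Let $\mathcal F\subset V_2$ be the space of symmetric matrices of finite rank. For $M\in\mathcal F$, and for an absolutely summable real family $\mu=(\mu_s)$ indexed by branches, define
$$\Lambda(M)=M+\sum_{\sigma\in T}M_{\sigma\sigma}v_\sigma\in V,\qquad N(\mu)=\sum_s\mu_s\,x_s\otimes x_s\in V_2 .$$
Both series converge absolutely, and
$$\Lambda(x_s\otimes x_s)=x_s\otimes x_s+w(s). \tag{4.1}$$

LEMMA 4.2. *For each $M\in\mathcal F$ there are a finite set $\mathcal P$ of branches and a constant $K$ such that*
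$$|M_{\sigma\sigma}|\le K\sum_{\tau\perp\sigma}M_{\sigma\tau}^2\qquad\text{for all $\sigma$ off $\mathcal P$}.$$

*Proof.* Write $M_{\sigma\tau}=q(a_\sigma,a_\tau)$ with $a_\sigma\in\mathbb R^k$ and a symmetric bilinear form $q$. Choose a finite set $\mathcal P_0$ of branches for which $A=\operatorname{span}\{a_\tau\mid\tau\text{ off }\mathcal P_0\}$ has the least possible dimension.

Every chain in $T$ lies on a branch. By minimality, for each chain there is a finite set $\Psi$ of nodes, disjoint from the chain and off $\mathcal P_0$, such that $\{a_\tau\mid\tau\in\Psi\}$ spans $A$. The chains form a compact subset of $\{0,1\}^T$, and disjointness from a given finite set is an open condition. So finitely many such sets $\Psi_1,\dots,\Psi_l$ suffice for all chains. Obtain $\mathcal P$ by adding to $\mathcal P_0$ a branch through each node of $\bigcup_i\Psi_i$.

Let $\sigma$ be off $\mathcal P$. Then $a_\sigma\in A$, and no node of $\bigcup_i\Psi_i$ extends $\sigma$. Some $\Psi_i$ misses the chain of initial segments of $\sigma$, and all its nodes are therefore incomparable with $\sigma$.

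The quadratic forms $q(a,a)$ and $\sum_{\tau\in\Psi_i}q(a,a_\tau)^2$ both descend to the quotient of $A$ by $\{a\in A\mid q(a,A)=0\}$. The second is positive definite there, so a multiple of it dominates the modulus of the first. Take the largest of these $l$ constants. ∎

LEMMA 4.3. *Suppose that $\Lambda(M)-N(\mu)\in V_1$.*

(a) *There is a finite set $\Phi\subset\operatorname{supp}\mu$ such that each $t\in\operatorname{supp}\mu\setminus\Phi$ satisfies*
$$h_t(n)<\max_{u\in\Phi}h_u(n)\qquad\text{for all large }n.$$
*Here $\max\emptyset=0$. In particular, $\Phi\neq\emptyset$ if $\mu\ne0$.*

(b) *If $\mu=0$, then $M=0$.*

*Proof.* Put $\Delta=N(\mu)-M$ and $\delta_m=\|R_m\Delta\|_2$, and let $\Delta_\sigma\in\ell^2(T)$ be row $\sigma$ of $\Delta$. Then $\delta_m\to0$ and
$$\sum_{h(\sigma)\ge m}\|\Delta_\sigma\|^2\le\delta_m^2 .$$
Below, $K$ denotes constants independent of $m$, $n$ and $\sigma$.

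By assumption, $\Delta-\sum M_{\sigma\sigma}v_\sigma\in V_1$. The terms with $h(\sigma)\le m$ lie in the closed subspace $V_1+\operatorname{span}\{d_1,\dots,d_m\}$. So Lemma 4.1 gives
$$\delta_m\le K\sum_{h(\sigma)>m}8^{-|\sigma|}|M_{\sigma\sigma}|,\qquad\forall m\geq1. \tag{4.2}$$

Take $\mathcal P$ from Lemma 4.2 and put $\Phi=\mathcal P\cap\operatorname{supp}\mu$. Since $N(\mu)_{\sigma\tau}=0$ for $\sigma\perp\tau$, we have
$$|M_{\sigma\sigma}|\le K\|\Delta_\sigma\|^2\qquad\text{for $\sigma$ off $\mathcal P$}. \tag{4.3}$$
Write $\mu[\sigma]$ for the sum of $\mu_s$ over the branches through $\sigma$. Then $\mu[s|n]\to\mu_s$ for every branch $s$, and
$$4^{-|\sigma|}\mu[\sigma]=M_{\sigma\sigma}+\Delta_{\sigma\sigma}. \tag{4.4}$$

Next we show that, for $u\in\mathcal P\setminus\Phi$,
$$|M_{\sigma\sigma}|\le K\|\Delta_\sigma\|\qquad\text{for $\sigma=u|n$ and all large $n$}. \tag{4.5}$$
If $g\in\ell^2(T)$ is finitely supported and $n$ is large, then
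$$(N(\mu)g)_\sigma=2^{-n}\mu[\sigma]\langle x_u,g\rangle .$$
We distinguish two cases.

- Some finitely supported $g$ satisfies $Mg=0$ and $\langle x_u,g\rangle=1$. Then $(\Delta g)_\sigma=2^{-n}\mu[\sigma]$.
- No such $g$ exists. Then $\langle x_u,\cdot\rangle$ factors through $M$ on the finitely supported vectors. As $M$ is symmetric of finite rank, $x_u=Mg$ for some $g$, which may be taken finitely supported. Then $(\Delta g)_\sigma=2^{-n}(\mu[\sigma]\langle x_u,g\rangle-1)$.

Since $\mu[u|n]\to\mu_u=0$, both cases give $2^{-n}|\mu[\sigma]|\le\|g\|\,\|\Delta_\sigma\|$ for large $n$. Together with (4.4), this proves (4.5).

Now split the sum in (4.2). By (4.3), the nodes off $\mathcal P$ contribute at most $K\delta_m^2$. By (4.5), the nodes on branches of $\mathcal P\setminus\Phi$ contribute at most $\varepsilon_m\delta_m$ for large $m$, where $\varepsilon_m\to0$. Both contributions can be absorbed into the left side. As $M$ has bounded entries,
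$$\delta_m\le K\sum_{u\in\Phi}\ \sum_{k:\,h_u(k)>m}8^{-k}\qquad\text{for all large }m. \tag{4.6}$$

(a) Let $t\in\operatorname{supp}\mu\setminus\Phi$. Then $t\notin\mathcal P$, so $t|n$ is off $\mathcal P$ for large $n$. Suppose that $h_t(n)\ge\max_{u\in\Phi}h_u(n)$ for infinitely many $n$. For large such $n$ and $m=h_t(n)$, (4.6) gives $\delta_m\le K8^{-n}$. By (4.3) and (4.4),
$$4^{-n}|\mu[t|n]|\le K\delta_m^2+\delta_m\le K8^{-n}.$$
Hence $\mu_t=0$, a contradiction.

(b) Here $\Phi=\emptyset$ and $\Delta=-M$. By (4.6), $\delta_m=0$ for large $m$. If $\delta_{m+1}=0$, then the right side of (4.2) vanishes, so $\delta_m=0$. Thus $\|M\|_2=\delta_1=0$. ∎

THEOREM 4.1. *Let $V$ be a separable Banach space with a closed subspace $V_1\oplus V_2$, where $V_1$ is closed and $V_2$ is isomorphic to $\ell^2$. For every linear subspace $E_1\subset V_1$ there is a homogeneous quadratic map $Q:\ell^2(\mathfrak c)\to V$ whose range $E$ is a linear subspace satisfying*
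$$E\cap V_1=E_1,\qquad E+V_1=V .$$

*Proof.* Let $\mathfrak d$ be the least cardinality of a family of functions $\mathbb N\to\mathbb N$ such that every function $\mathbb N\to\mathbb N$ is pointwise dominated by a member. It is uncountable. Let $(g_\alpha)_{\alpha<\mathfrak d}$ be such a family. Choose recursively strictly increasing $f_\alpha\ge g_\alpha$ such that, for each finite set $I$ of ordinals below $\alpha$,
$$f_\alpha(n)>\max_{\beta\in I}f_\beta(n)\qquad\text{for infinitely many }n. \tag{4.7}$$
If this were impossible at stage $\alpha$, the functions $k+\max_{\beta\in I}f_\beta$, with $k\in\mathbb N$ and $I$ as above, would form a dominating family of cardinality less than $\mathfrak d$.

We construct sets $S_\alpha$ of branches with height function $f_\alpha$. Given $S_\alpha$ for $\alpha<\gamma$, let
$$E^\gamma=E_1+\Lambda(\mathcal F)+N\Big(\ell^1\Big(\bigcup_{\alpha<\gamma}S_\alpha\Big)\Big).$$
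We shall prove inductively that
$$E^\gamma\cap V_1=E_1,\qquad\forall\gamma\le\mathfrak d. \tag{4.8}$$
Once (4.8) is known for some $\gamma<\mathfrak d$, add to $E^\gamma$ an algebraic complement of $E^\gamma+V_1$. This gives a subspace $L_\gamma\supset E^\gamma$ with $L_\gamma\cap V_1=E_1$ and $L_\gamma+V_1=V$. Put
$$S_\gamma=\{s\mid h_s=f_\gamma,\ w(s)\in L_\gamma\}.$$

To prove (4.8) at stage $\gamma$, let $v=\Lambda(M)-N(\mu)\in V_1$ with $\mu$ supported in $\bigcup_{\alpha<\gamma}S_\alpha$. We must show $v\in E_1$. If $\mu=0$, then $v=0$ by Lemma 4.3(b). Otherwise take $\Phi$ from Lemma 4.3(a), and let $\alpha$ be the largest ordinal with $\Phi\cap S_\alpha\ne\emptyset$.

By (4.7), for each $\beta\ge\alpha$ we have $f_\beta(n)\ge\max_{u\in\Phi}h_u(n)$ infinitely often. So no branch of $\operatorname{supp}\mu\setminus\Phi$ belongs to such an $S_\beta$. Consequently
$$v\in E^\alpha+\operatorname{span}\{x_s\otimes x_s\mid s\in\Phi\cap S_\alpha\}.$$
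For $s\in S_\alpha$, (4.1) shows that $x_s\otimes x_s\in L_\alpha$. Thus $v\in L_\alpha\cap V_1=E_1$. This argument applies at limit stages as well as successor stages, and proves (4.8).

Let $E=E^{\mathfrak d}$ and $S=\bigcup_{\alpha<\mathfrak d}S_\alpha$. On $\ell^2(T)\oplus\ell^2(S)$ define
$$Q(x,y)=x\otimes x+\sum_{\sigma\in T}x_\sigma^2v_\sigma-\sum_{s\in S}y_s^2\,x_s\otimes x_s .$$
This is a homogeneous quadratic map with range in $E$. Since $|S|\le\mathfrak c$, adding idle variables makes its domain $\ell^2(\mathfrak c)$.

It remains to identify the range. Let $w\in V$ with $\|w\|\le1/32$. By successive approximation, $w=\sum32^{-n}d_{j_n}$ for some $(j_n)$. Choose $\alpha$ with $f_\alpha(n)\ge j_n$ for all $n$, and let $w'=w+v$, $v\in V_1$, be any point of $(w+V_1)\cap L_\alpha$.

For large $k$ we can write $32^{-k}v=\sum32^{-n}b_{i_n}$. Put $j'_n=1$ for $n\le k$ and $j'_n=j_{n-k}$ for $n>k$. Then $s=((f_\alpha(n),j'_n,i_n))_n$ is a branch, and $w(s)=32^{-k}w'$ because $d_1=0$. Hence $s\in S_\alpha$ and $Q(x_s,e_s)=w(s)$. By homogeneity, $w'$ is in the range of $Q$.

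The range therefore contains $(w+V_1)\cap L_\alpha$, which is a coset of $E_1$. By (4.8), this coset is all of $(w+V_1)\cap E$. Scaling $w$, we see that $E+V_1=V$ and that the range is $E$. ∎

THEOREM 4.2. *Let $W$ be a separable or reflexive Banach space containing $\ell^2$. There are a Hilbert space $X$, a quadratic surjection $H:X\to W$, and a discontinuous linear functional $\varphi$ on $W$ such that $F=\varphi\circ H$ is quadratic, and in particular continuous. Moreover, for no $w^*\in W^*$ does $F+w^*\circ H$ have a stationary point. If $W$ is separable, one can take $X=\ell^2(\mathfrak c)$.*

*Proof.* First let $W$ be separable. Split a copy of $\ell^2$ in $W$ into two copies $W_1\oplus W_2$, and let $(g_j)$ be the basis of $W_1$ corresponding to the unit vectors. The operator $L:\ell^2\to W_1$, $La=\sum j^{-2}a_jg_j$, is injective. So some linear functional $\varphi_1$ on $W_1$ satisfies $\varphi_1(La)=\sum a_j/j$. In particular $\varphi_1(g_j)=j$.

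Apply Theorem 4.1 with
$$V=\mathbb R\times W,\quad V_1=\mathbb R\times W_1,\quad V_2=\{0\}\times W_2,\quad E_1=\{(\varphi_1(w),w)\mid w\in W_1\}.$$
The resulting $E$ is an algebraic complement of $\mathbb R\times\{0\}$. Hence it is the graph of a linear extension $\varphi$ of $\varphi_1$, and $Q=(\varphi\circ H_0,H_0)$ with $H_0$ onto $W$. Put $H(x,a)=H_0(x)+La$. Then
$$F(x,a)=\varphi(H_0(x))+\sum_j a_j/j$$
is quadratic. Stationarity of $F+w^*\circ H$ in $a$ would give $\langle g_j,w^*\rangle=-j$ for all $j$, which is impossible.

If $W$ is reflexive, every separable subspace lies in a separable complemented subspace [18]. Write $W=W'\oplus W''$ with $W'$ separable and containing $\ell^2$. Use the construction above for $W'$ and extend $\varphi$ by zero on $W''$. Then add to $H$, in new variables, the quadratic surjection $y\mapsto\sum_{\gamma\in\Gamma}y_\gamma^2\gamma$ from $\ell^2(\Gamma)$ onto $W''$, where $\Gamma$ is the unit ball of $W''$. ∎

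*Remark* 4.1. For $W=\ell^2$, the map $Q$ consists of countably many bounded quadratic forms whose joint range is a dense hyperplane of $\mathbb R\times\ell^2$. By Theorem 3.2(b), no such forms exist on a separable space. Nor can ZFC, if consistent, prove their existence on $\ell^2(\omega_1)$. That space is a union of $\aleph_1$ separable closed subspaces. Under Martin's axiom and $\mathfrak c>\aleph_1$, a union of $\aleph_1$ meager subsets of $\ell^2$ is meager, so the proof of Theorem 3.2(b) applies.

*Remark* 4.2. For merely smooth data there is no comparable dichotomy. Let $\Gamma$ be the graph of a discontinuous linear functional on any infinite-dimensional $W$. Let $\chi$ be a smooth function with $\chi(0)=1$ that vanishes on $[1/9,\infty)$. Then $x\mapsto\sum_{\gamma\in\Gamma}\chi(\|x-e_\gamma\|^2)\gamma$ is a $C^\infty$ map from $\ell^2(\Gamma)$ onto $\Gamma$. See [19] for related smooth surjections.

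## 5. CONSTRAINT QUALIFICATIONS AND OPTIMALITY CONDITIONS

Theorem 3.2 gives a necessary condition like that of [1, Corollary 4.2], without convexity of the maps and without an interior point of $W_+$.

THEOREM 5.1 (Necessity). *Let $X$ be a Hilbert space, $W$ a reflexive space not containing $\ell^2$, and $H$ quadratic with $\operatorname{int}H(X)\ne\emptyset$. Let $F$ and $G$ have locally bounded selections, let $(F,G,H)$ be nearly $Y_+\times U_+$-convexlike, and assume $(Q_3)$. If $(x_0,y_0,z_0,w_0)$ is a weak minimizer of* (P)*, there is $(y^*,z^*,w^*)\in Y_+^*\times Z_+^*\times W_+^*$ with $y^*\ne0$ such that*
$$\langle y-y_0,y^*\rangle+\langle z,z^*\rangle+\langle H(x),w^*\rangle\ge0,\qquad\forall x\in X,\ y\in F(x),\ z\in G(x), \tag{5.1}$$
$$\langle z_0,z^*\rangle+\langle w_0,w^*\rangle=0 .$$

*Proof.* Let $C=(F,G,H)(X)+Y_+\times U_+$. Apply Theorem 3.2(a) with $(F,G)$ in place of $G$. By Lemma 2.2, $\operatorname{int}C$ is the nonempty interior of the convex set $\operatorname{cl}C$.

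The point $(y_0,0,0)$ is not in $\operatorname{int}C$. Otherwise $(y_0-y_1,0,0)\in C$ for some $y_1\in\operatorname{int}Y_+$, contrary to weak minimality. Separation gives a nonzero $(y^*,z^*,w^*)$ that is nonnegative on $C-(y_0,0,0)$. It lies in the product of the dual cones and satisfies (5.1). By $(Q_3)$, $y^*\ne0$. Finally, (5.1) at $(x_0,y_0,z_0)$ gives $\langle z_0,z^*\rangle+\langle w_0,w^*\rangle\ge0$, and feasibility gives the reverse inequality. ∎

The multiplier is consequently nonnegative on the contingent cone to the epigraph at $(x_0,y_0,z_0,w_0)$. So the epiderivative inequality of [1] holds wherever the contingent epiderivative is defined.

THEOREM 5.2. *For a reflexive Banach space $W$ the following are equivalent. In* (b)–(e)*, $X$ ranges over all Hilbert spaces, and $Z,Z_+,W_+$ are arbitrary as in Section 2.*

(a) *$W$ does not contain $\ell^2$.*

(b) *Every quadratic $H:X\to W$ with $\operatorname{int}H(X)\ne\emptyset$ becomes open at $0$ after passing to the quotient by some finite-dimensional subspace.*

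(c) *Every nearly $U_+$-convexlike quadratic $J=(G,H)$ with $\operatorname{int}H(X)\ne\emptyset$ satisfies* (I)*.*

(d) *$(Q_1)\Leftrightarrow(Q_2)\Leftrightarrow(Q_3)$ for every nearly $U_+$-convexlike quadratic $J=(G,H)$ such that $H(X)$ is convex with nonempty interior.*

(e) *If $(F,H):X\to\mathbb R\times W$ is quadratic with convex range, $H(X)=W$, and $x_0$ minimizes $F$ subject to $H(x)=0$, then $F'(x_0)+w^*\circ H'(x_0)=0$ for some $w^*\in W^*$.*

*Proof.* The implications (a) ⇒ (b) ⇒ (c) ⇒ (d) follow from Theorem 3.1, Lemma 3.3, and Lemma 2.1, respectively.

For (a) ⇒ (e), take $Y=Z=\mathbb R$ with the usual order, $G\equiv-1$, and $W_+=\{0\}$. Then $(Q_1)$ holds, and hence $(Q_3)$. By Theorem 5.1, $x_0$ minimizes $F+w^*\circ H$ on $X$ for some $w^*$.

Now let $W$ contain $\ell^2$, and take $F,H,\varphi$ from Theorem 4.2. The range of $(F,H)$ is the graph of $\varphi$, a linear subspace. Every solution of $H(x)=0$ has $F(x)=0$ and is therefore a minimizer, but none has a multiplier. So (e) fails.

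Finally, put $Z=\mathbb R$, $W_+=\{0\}$, and $G=1+F$. Then $H(X)=W$, and
$$J(X)=\{(1+\varphi(w),w)\mid w\in W\}$$
is convex. For each nonzero $(z^*,w^*)$, the linear functional $z^*\varphi+w^*$ is nonzero because $\varphi$ is discontinuous. It is therefore unbounded below, and $(Q_3)$ holds. But $H(x)=0$ forces $G(x)=1$. The system has no feasible point at all, so $(Q_1)$ and $(Q_2)$ fail. Thus (d) fails. ∎

COROLLARY 5.1. *Let $1<p<\infty$. Statements* (b)–(e) *hold for $W=\ell^p$ if and only if $p\ne2$. They all fail for $W=L^p[0,1]$.*

*Proof.* The space $\ell^p$ contains $\ell^2$ only for $p=2$, and the Rademacher functions span a copy of $\ell^2$ in $L^p[0,1]$ [14]. ∎

*Remark* 5.1. The counterexamples to (d) and (e) also exist for every separable nonreflexive $W$ containing $\ell^2$, such as $L^1[0,1]$ and $C[0,1]$. Our results do not decide the case of nonreflexive spaces without a copy of $\ell^2$, such as $c_0$ and $\ell^1$.
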